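# Using Blocks of Descendants as Instrumental Variables: Minimax Sample Sizes in Single-Cause Gaussian Linear SEMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A descendant of the cause variable can serve as an instrument once the total effect on it is known, and this step can be repeated along a chain of descendants. We ask how many observations such a chain needs when the descendants come in large blocks. We consider Gaussian linear Structural Equation Models (SEMs) with one cause variable and a fixed number of blocks, each containing either one or $m$ variables. A graph records which blocks have uncorrelated errors and which are unaffected by the cause. The covariance matrix is well conditioned, and the confounding of each block with the cause is bounded and exceeds a small constant. For every graph that identifies the effect, two graphical indices $k\le\ell$ determine the minimax error. A sample of size $n$ of order $m^{1-1/\ell}$ is necessary and sufficient for small error, and beyond this size the optimal error has order $n^{-1/2}+(m^{k-1}/n^k)^{1/2}$. The square-root threshold for many instruments is thus the first of a sequence $m^{1/2},m^{2/3},m^{3/4},\ldots$, all of which occur.

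## 1 Introduction

Linear SEMs describe causal relationships by linear equations, and hidden common causes by correlations between their errors. When a cause $X$ and its effect $Y$ are confounded, the coefficient of $X\to Y$ is usually recovered from an instrumental variable.

Chan and Kuroki (2010) observed that a descendant $W$ of $X$ or $Y$ can act as a "path-specific" instrument after the total effect on $W$ has been subtracted. This total effect may itself be identified through another descendant, which leads to chains of instruments. For identification, a long chain is as good as a short one.

Descendants are often measured in large blocks, such as a panel of assays, in which each variable carries little information. For a block of $m$ ordinary instruments of fixed total strength, the required sample size grows like $\sqrt m$. A block of descendants also brings $m$ unknown total effects. It is therefore natural to ask what each link of the chain costs, and whether the cost can be read from the graph.

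We answer this question for Gaussian models with one cause variable and blocks of size one or $m$, under the bounds on the covariances and the confounding given in Section 2. The answer holds for every pattern of uncorrelated blocks and is sharp up to constant factors in the error and the sample size. It has three consequences:

- A chain of $j$ large blocks needs a sample size of order $m^{j/(j+1)}$.
- One extra variable, which is not needed for identification, can lower this exponent.
- In some graphs the error falls from a constant to order $n^{-1/2}$ when the sample size is multiplied by a constant.

Section 2 defines the model, and Section 3 reviews earlier work. Section 4 constructs an estimator, proves a matching lower bound, and transfers both to descendants of the effect variable. Section 5 discusses the scope of the results.

## 2 Preliminaries

Let $X=W_0$ be the cause variable, and divide the other variables into *blocks* $W_1,\ldots,W_K$. A block is *narrow*, with one variable, or *wide*, with $m$ variables. We count $W_0$ as narrow. The effect variable is a narrow block $Y=W_y$. The model is

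$$W_t=\tau_tX+\epsilon_t,\qquad t=1,\ldots,K,\tag{1}$$

where $(X,\epsilon_1,\ldots,\epsilon_K)$ is normal with mean zero. Our target is the direct causal effect $\alpha=\tau_y$.

The assumptions are recorded in an *instrument graph* $H$, a simple undirected graph on $\{0,\ldots,K\}$:

- An edge $\{s,t\}$ with $s,t\ge1$ states that $\mathrm{cov}(\epsilon_s,\epsilon_t)=0$. The path diagram has no bi-directed edge between these blocks.
- An edge $\{0,t\}$ states that $\tau_t=0$. The path diagram has no directed edge from $X$ to this block.

The pair $\{0,y\}$ is not an edge. All other coefficients and error covariances are unknown, including the covariances within a block.

We write $\Sigma$ for the covariance matrix of all variables, $\Sigma_{tx}$ for $\mathrm{cov}(W_t,X)$, and $\Sigma_{st\cdot x}$ for $\mathrm{cov}(W_s,W_t\mid X)$. Scalar covariances are written $\sigma_{xy}$, and $\beta_{yx}=\sigma_{xy}/\sigma_{xx}$. The vector $\gamma_t=\mathrm{cov}(\epsilon_t,X)$ measures the confounding of block $t$. The *regression bias* is

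$$\Delta=\beta_{yx}-\alpha=\gamma_y/\sigma_{xx}.$$

For $0<\kappa<1$, the class $\mathcal M_\kappa$ consists of the models (1) that obey $H$, have all eigenvalues of $\Sigma$ in $[\kappa,1/\kappa]$, and satisfy $\kappa\le|\gamma_t|\le1/\kappa$ for every $t\ge1$. Here $|\cdot|$ is the Euclidean norm, so the individual variables of a wide block may be very weakly confounded with $X$.

We observe $n$ independent copies of all variables. The *minimax error* $\mathrm{err}(\alpha)$ is the infimum of the numbers $r$ for which some estimator satisfies $P(|\hat\alpha-\alpha|\le r)\ge3/4$ throughout $\mathcal M_\kappa$. We define $\mathrm{err}(|\Delta|)$ in the same way.

Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $H$, on which blocks are wide, on $\kappa$, and on a stated confidence level. They never depend on $n$ or $m$.

We use two standard tools. The first is Gaussian integration by parts: if $z\sim N(0,V)$, then $E[z_i\Phi(z)]=\sum_jV_{ij}E[\partial_j\Phi(z)]$ for smooth $\Phi$ with integrable derivatives. The second is the inequality of Brascamp and Lieb (1976). If a density on a convex set is proportional to $e^{-U}$, and the Hessian of $U$ there is at least a fixed positive definite matrix $B$, then

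$$\mathrm{var}(\Phi)\le E[\nabla\Phi^\top B^{-1}\nabla\Phi].\tag{2}$$

## 3 Previous Results on Identification and Estimation

With an empty conditioning set, the formula of Chan and Kuroki (2010) for descendants of the cause takes the following form.

**Lemma 1** *Let $\{t,y\}$ be an edge of $H$, and let $W$ be a variable of block $t$ with coefficient $\tau_{wx}$. If the denominator is nonzero, then*

$$\alpha=\frac{\sigma_{wy}-\tau_{wx}\sigma_{xy}}{\sigma_{wx}-\tau_{wx}\sigma_{xx}}.$$

Residuals also serve as instruments in Hausman and Taylor (1983), in the half-trek criterion (Foygel et al. 2012), and in auxiliary cutsets (Kumor et al. 2020).

The relation behind Lemma 1 is symmetric. Put $\delta_0=\sqrt{\sigma_{xx}}$ and $\delta_t=\gamma_t/\delta_0$ for $t\ge1$. Then

$$\Sigma_{st\cdot x}=\mathrm{cov}(\epsilon_s,\epsilon_t)-\delta_s\delta_t^\top.\tag{3}$$

Define $R_{st}=-\Sigma_{st\cdot x}$ for $s,t\ge1$, and $R_{t0}=R_{0t}^\top=\Sigma_{tx}$. We obtain

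$$R_{st}=\delta_s\delta_t^\top\quad\text{on every edge of }H,\qquad\Delta=\delta_y/\delta_0.\tag{4}$$

A path from $y$ to $0$ therefore determines $\Delta$, and an odd cycle in the component of $y$ determines $|\Delta|$. The role of odd cycles is known from single-factor models (Stanghellini 1997; Vicard 2000). More generally, generic identification has been settled for SEMs whose directed edges form a tree (van der Zander et al. 2022; Gupta and Bläser 2024; van der Zander 2027). These results treat $\Sigma$ as known. Mareis et al. (2026) study the sampling error of half-trek estimators for a fixed number of variables.

For $m$ ordinary instruments, consistent estimation is possible when the concentration parameter grows faster than $\sqrt m$ (Chao and Swanson 2005), and this condition is necessary (Mikusheva and Sun 2022). In our normalization the concentration parameter has order $n$, and their threshold corresponds to the graph $0-1-y$ with one wide block.

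Kong and Valiant (2018) estimate products of covariance matrices without bias from samples of size $m^{1-1/j}$. Our variance calculation is a sample-splitting version of their idea. Rank-one models with block structure have been studied at signal levels where the hidden vectors become estimable (Behne and Reeves 2022; Mergny et al. 2024). Our thresholds lie below those levels. The use of integration by parts to control overlaps between posterior samples is borrowed from work on such models, in particular El Alaoui and Jordan (2018).

To our knowledge, the graphical rate below and the information bound that establishes its optimality are new.

## 4 New Results on Estimation

Our estimator compresses each wide block into one variable, with weights learned from the nearest narrow block. The distance to that narrow block controls the quality of the weights. The lower bound shows that the same distances limit every estimator.

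### 4.1 Descendants of Cause Variable: Upper Bound

**Example 1** *Let $H$ be the path $0-1-2-y$, with blocks 1 and 2 wide. Block 1 is unaffected by $X$, but may be confounded with $Y$. It identifies $\tau_2$, after which Lemma 1 applies to block 2. Equation 4 also gives a formula that avoids the vector $\tau_2$:*

$$\alpha=\beta_{yx}-\frac{|\Sigma_{1x}|^2\;|\Sigma_{2y\cdot x}|^2}{\sigma_{xx}\;\Sigma_{1x}^\top\Sigma_{12\cdot x}\Sigma_{2y\cdot x}}.$$

*The wide blocks enter through three scalars. Each is a product of at most three matrices $R_{st}$ along a walk between narrow vertices.*

To extend this example, we assign to each edge the length of the shortest such walk through it.

**Definition 1** *Let $d_t$ be the distance in $H$ from $t$ to the nearest narrow vertex. The* length *of an edge $\{s,t\}$ is $d_s+d_t+1$. Let $H_j$ be obtained from $H$ by removing the edges of length greater than $j$.*

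- *$\ell$ is the least $j$ such that the component of $y$ in $H_j$ contains $0$.*
- *$k$ is the least $j$ such that this component contains $0$ or an odd cycle.*

*An index is infinite if there is no such $j$. We also put*

$$\rho_j=n^{-1/2}\max(1,m/n)^{(j-1)/2},\qquad\rho_\infty=1.$$

We have $1\le k\le\ell$, and both indices can be computed in polynomial time by breadth-first search. Edges in the component of $y$ have finite length. For finite $j$, the number $\rho_j$ is nondecreasing in $j$, and $n\ge Cm^{1-1/j}$ with $C\ge1$ implies $\rho_j^2\le1/C$.

**Estimating a product.** Consider a walk of $L$ edges with narrow endpoints, and let $R_1,\ldots,R_L$ be the matrices (4) along it. Suppose that $n\ge2L$ and $\rho_L\le1$.

Take $L$ disjoint subsamples of size $N=\lfloor n/L\rfloor$. From the $i$th, form the usual unbiased estimate $\hat R_i=R_i+E_i$ of the relevant covariance or conditional covariance. Up to sign, $\hat R_i$ is a block of a Wishart matrix divided by its degrees of freedom, which are $N$ or $N-1$. Since $\Sigma$ has bounded eigenvalues, fixed vectors $a,b$ satisfy

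$$E(a^\top E_ib)^2\lesssim|a|^2|b|^2/n,\qquad E|E_ib|^2\lesssim(m/n)|b|^2.$$

The second bound follows by summing the first over coordinate vectors $a$. By independence and successive conditioning, a run of $j\le L$ error matrices satisfies

$$E(a^\top E_i\cdots E_{i+j-1}b)^2\lesssim n^{-1}(m/n)^{j-1}|a|^2|b|^2\le\rho_L^2|a|^2|b|^2.$$

Now expand $\prod_i(R_i+E_i)$. Each $R_i$ has the form $\delta_s\delta_t^\top$. Every term except $\prod_iR_i$ therefore splits into a bounded constant and one scalar factor for each maximal run of error matrices. These factors are independent, and each has second moment $\lesssim\rho_L^2\le1$. Hence

$$E(\hat R_1\cdots\hat R_L-R_1\cdots R_L)^2\lesssim\rho_L^2.\tag{5}$$

**Compressing the blocks.** For each wide vertex $t$ in the component of $y$, fix a shortest path $t=t_0,\ldots,t_d$ to a narrow vertex. Define

$$v_t=R_{t_0t_1}\cdots R_{t_{d-1}t_d},\qquad\xi_t=v_t^\top\delta_t=|\delta_{t_0}|^2\cdots|\delta_{t_{d-1}}|^2\,\delta_{t_d}.$$

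For narrow $t$, put $v_t=1$ and $\xi_t=\delta_t$. On $\mathcal M_\kappa$, every $|\xi_t|$ lies between positive constants. For an edge $\{s,t\}$ of length $L$, the scalar

$$p_{st}=v_s^\top R_{st}v_t=\xi_s\xi_t$$

is a product along a walk of $L$ edges with narrow endpoints. Equation 5 therefore applies to it.

**Recovering the effect.** Along any walk $y=s_0,s_1,\ldots,s_j$, the alternating product telescopes:

$$p_{s_0s_1}\,p_{s_1s_2}^{-1}\,p_{s_2s_3}\cdots=\delta_y\,\xi_{s_j}^{(-1)^{j-1}}.\tag{6}$$

This equals $\delta_y\delta_0^{\pm1}$ for a walk to $0$, and $\delta_y^2$ for a closed walk of odd length. If $k$ is finite, $H_k$ contains a walk of one of these kinds.

Thus $|\Delta|$ is a product of fixed powers of $\sigma_{xx}$ and of numbers $|p_{st}|$ on edges of length at most $k$. All these numbers lie between positive constants. Substitute their estimates. When $\rho_k$ is small enough, Equation 5 and Chebyshev's inequality show that the error is $O(\rho_k)$ with any prescribed probability below one.

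If $\ell$ is finite, a path to $0$ in $H_\ell$ likewise estimates $\Delta$ itself within $O(\rho_\ell)$. Since $|\Delta|\ge\kappa^2$, this estimate has the correct sign once $\rho_\ell$ is small enough. Attach that sign to the estimate of $|\Delta|$, and subtract the result from the sample regression coefficient, whose error is $O(n^{-1/2})$ in probability. This proves our first theorem.

**Theorem 1** *For every $H$, $\kappa$ and $\eta>0$, there are a constant $C$ and estimators such that the following hold with probability at least $1-\eta$, under every model in $\mathcal M_\kappa$.*

1. *If $k<\infty$ and $n\ge Cm^{1-1/k}$, then $|\Delta|$ is estimated within $C\rho_k$.*
2. *If $\ell<\infty$ and $n\ge Cm^{1-1/\ell}$, then $\alpha$ is estimated within $C\rho_k$.*

### 4.2 Descendants of Cause Variable: Lower Bound

In Example 1, the two products with two factors can be estimated long before $\alpha$ can. The models that we must compare are then both easy to distinguish from pure noise. We therefore work with mixtures of models, and bound the information about one edge while the other edges are present.

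**Definition 2** *A symmetric matrix $\Gamma$ indexed by $0,\ldots,K$ is* admissible *if $\Gamma_{tt}=1/400$, if $|\Gamma_{st}|\le1/(800K)$ on the edges of $H$, and if all other entries vanish. Let $P_\Gamma$ be the law of the data matrices $D=(D_0,\ldots,D_K)$ given by*

$$D_t=g_tu_t^\top+Z_t,\qquad g_t\in\mathbb R^n.$$

*Here $u_t=1$ for narrow $t$, and $u_t\sim N(0,I_m/m)$ for wide $t$. The $n$ vectors $(g_{0,i},\ldots,g_{K,i})$ have law $N(0,\Gamma)$, and the entries of the $Z_t$ are standard normal. All of these are drawn independently.*

The eigenvalues of $\Gamma$ lie in $(0,1/200)$. Given $u$, the rows of $D$ are independent normal observations.

Fix an edge $\{s,t\}$ of finite length $L$. Let $J_{st}$ be the Fisher information of $P_\Gamma$ for the parameter $\Gamma_{st}=\Gamma_{ts}$. We bound it in five steps.

**Step 1: the score.** Put $\zeta_t=(D_t-g_tu_t^\top)u_t$, which is the gradient of $\log p(D\mid g,u)$ in $g_t$. Let $A=\zeta_s\cdot\zeta_t$.

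Differentiating the normal density of $g$ in $\Gamma_{st}$ has the same effect as applying $\sum_i\partial^2/\partial g_{s,i}\partial g_{t,i}$ to it. Two integrations by parts show that the score is $E[A\mid D]$. Since $\zeta_t=Z_tu_t$,

$$J_{st}=E\big(E[A\mid D]^2\big)\le EA^2=n.\tag{7}$$

This bound also holds if the $u_t$ are fixed unit vectors. In Steps 2–5 we assume $n\le m$.

**Step 2: posterior samples.** Let $(g^0,u^0)$ be the values that generated $D$. Let $(g^a,u^a)$, for $a=1,\ldots,5$, be further independent draws from the posterior. Given $D$, all six *replicas* are independent and identically distributed. Define $\zeta^a$ and $A^a$ from replica $a$ and $D$. For each vertex $r$, put

$$q_r^{ab}=u_r^a\cdot u_r^b,\quad f_r^{ab}=g_r^a\cdot g_r^b,\quad Q_r^2=E(q_r^{01})^2,\quad F_r^2=E(f_r^{01})^2.$$

Write $\langle\cdot\rangle$ for expectation given $(g^0,u^0,Z)$. The posterior density is proportional to the prior density times

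$$\exp\sum_r\big(g_r^\top D_ru_r-\tfrac12|g_r|^2|u_r|^2\big).$$

Let $\Phi$ be a polynomial in $D$ and replicas $0,\ldots,j$. Suppose that $D_r$ varies at rate $\dot D_r$, and that $\Phi$ varies at rate $\dot\Phi$ with replicas $1,\ldots,j$ held fixed. Then $\langle\Phi\rangle$ varies at rate

$$\langle\dot\Phi\rangle+\big\langle\Phi\,(\chi^1+\cdots+\chi^j-j\chi^{j+1})\big\rangle,\qquad\chi^a=(g_r^a)^\top\dot D_ru_r^a.\tag{8}$$

Standard tail bounds for chi-squared variables and Gaussian matrices show that, outside an event of probability at most $Ce^{-cn}$, all replicas and vertices satisfy

$$|u_r^a|^2\le2,\quad|g_r^a|^2\le n,\quad|\zeta_r^a|^2\le4n,\quad\|D_r\|\le5\sqrt m.\tag{9}$$

The integrands below are bounded by fixed polynomials in $n$ and the norms of the $u_r^a,g_r^a,\zeta_r^a$. Their moments grow polynomially in $n$, uniformly in $m$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1/n)$ to each expectation.

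**Step 3: overlaps decay with distance.** Let $r$ be wide. In $E(q_r^{01})^2=\sum_iE[u^0_{r,i}\langle u^1_{r,i}q_r^{01}\rangle]$, integrate by parts in $u_r^0$ and use (8). This gives

$$mQ_r^2=E\big[q_r^{11}+q_r^{01}(f_r^{01}q_r^{11}-f_r^{02}q_r^{12})\big].$$

The same operation on $g_r^0$ gives

$$F_r^2=\Gamma_{rr}Ef_r^{11}+\sum_{r'}\Gamma_{rr'}E\big[f_r^{01}\big(q_{r'}^{01}\,g_r^1\cdot g_{r'}^1-q_{r'}^{02}\,g_r^1\cdot g_{r'}^2\big)\big].$$

Only $r$ and its neighbors contribute to this sum. With sums restricted to those vertices, (9) and the Cauchy–Schwarz inequality yield

$$mQ_r^2\lesssim1+Q_rF_r,\qquad F_r^2\lesssim n+nF_r\sum_{r'}Q_{r'}.$$

Solving these quadratic inequalities and using $n\le m$, we get

$$Q_r\lesssim m^{-1/2}+\frac nm\sum_{r'}Q_{r'}.$$

Every $Q_r$ is bounded, and every vertex in the sum has $d_{r'}\ge d_r-1$. Induction on $d\le K$ now gives

$$Q_r\lesssim(n/m)^d+m^{-1/2}\quad\text{whenever }d_r\ge d.\tag{10}$$

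**Step 4: posterior variances.** Call $M=(g_s^a\cdot g_t^b)\,q_sq_t$ a *basic product* if each of $q_s,q_t$ is an overlap between two different replicas. We claim that

$$E\,\mathrm{var}(M\mid D)\lesssim T,\qquad T=nQ_sQ_t+\frac{n^2}{m}(Q_s^2+Q_t^2)+\frac1n.\tag{11}$$

Fix $D$ satisfying the last bound in (9). Restrict the posterior to the convex set where $|u_r|^2\le2$ and $|g_r|^2\le n$ for all $r$. Consider the second derivative of its negative logarithm in a direction $(\dot g,\dot u)$, where $\dot u_r=0$ for narrow $r$.

The prior contributes at least $200|\dot g|^2+m|\dot u|^2$. Block $r$ contributes

$$|\dot g_r|^2|u_r|^2+|g_r|^2|\dot u_r|^2+4(g_r\cdot\dot g_r)(u_r\cdot\dot u_r)-2\dot g_r^\top D_r\dot u_r,$$

which is at least

$$-16\sqrt m\,|\dot g_r||\dot u_r|\ \ge\ -128|\dot g_r|^2-\tfrac m2|\dot u_r|^2.$$

The total is therefore at least $|\dot g|^2+\frac m2|\dot u|^2$. The same holds for six independent replicas. By (2), the variance of $M$ under the restricted posterior is at most the restricted mean of

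$$|\nabla_gM|^2+\frac2m|\nabla_uM|^2\ \lesssim\ n|q_sq_t|+\frac{n^2}{m}(q_s^2+q_t^2).$$

Let $\mu(D)$ be the restricted mean of $M$, or zero if $D$ violates its bound. Then $|\mu|\le4n$ and $E\,\mathrm{var}(M\mid D)\le E(M-\mu)^2$. On the event that $D$ satisfies its bound and all replicas lie in the convex set, we use the last display. The complementary event contributes $O(1/n)$. This proves (11).

**Step 5: the information.** By (7), $J_{st}=E[A^0A^1]$. Let $\partial_{r,i}$ denote differentiation of the $i$th row of $Z_r$ in the direction $u_r^0$. Since $A^0=(Z_su_s^0)\cdot(Z_tu_t^0)$, integration by parts gives

$$E[A^0\Phi]=\sum_iE\,\partial_{s,i}\partial_{t,i}\langle\Phi\rangle.\tag{12}$$

Put $h_r^a=q_r^{0a}g_r^a$. For the derivative $\partial_{r,i}$, we have $\chi^a=h^a_{r,i}$ in (8), and $\partial_{r,i}\zeta_r^a$ is $q_r^{0a}$ times the $i$th coordinate vector. Taking $\Phi=A^1$ gives

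$$J_{st}=E\big[nq_s^{01}q_t^{01}+q_t^{01}\,\zeta_s^1\cdot(h_s^1-h_s^2)+q_s^{01}\,\zeta_t^1\cdot(h_t^1-h_t^2)\big]+E[A^1\Psi],$$

where

$$\Psi=(h_t^1-h_t^2)\cdot(h_s^1+h_s^2-2h_s^3).$$

By (9), the first expectation is $O(nQ_sQ_t+1/n)$.

In the second, exchange replicas 0 and 1. It becomes $E[A^0\Psi']$, where $\Psi'$ involves replicas $0,\ldots,3$ and has no explicit dependence on $D$. Applying (12) and (8) again gives

$$E[A^0\Psi']=E[\Psi'\,\Xi],\qquad\Xi=\Big(\sum_{a=1}^3h_t^a-3h_t^4\Big)\cdot\Big(\sum_{a=1}^4h_s^a-4h_s^5\Big).$$

The same differentiation, applied to the constant function, shows that $\langle\Xi\rangle=\sum_i\partial_{s,i}\partial_{t,i}\langle1\rangle=0$. Hence $E[\Xi\mid D]=0$, and

$$E[\Psi'\,\Xi]=E\,\mathrm{cov}(\Psi',\Xi\mid D).$$

Both $\Psi'$ and $\Xi$ are fixed linear combinations of basic products. By (11) and the Cauchy–Schwarz inequality, this expectation is $O(T)$. Thus $J_{st}\lesssim T$.

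It remains to insert (10). We have $\rho_L^{-2}=n(n/m)^{d_s+d_t}$. Since $|d_s-d_t|\le1$, we also have $n(n/m)^{2d_r+1}\le\rho_L^{-2}$ for $r=s,t$. Taking square roots gives $nm^{-1/2}(n/m)^{d_r}\le\rho_L^{-1}$. These inequalities bound the terms of $T$ and establish the following lemma.

**Lemma 2** *If $n\le m$, then for every admissible $\Gamma$ and every edge $\{s,t\}$ of finite length $L$,*

$$J_{st}\lesssim\rho_L^{-2}+\rho_L^{-1}+n/m+1/n.$$

We now change $\alpha$ while altering $\Gamma$ only on long edges.

**Models inside the mixtures.** Let $\omega=1/(4000K)$ and $\sigma^2=1+1/400$. Given numbers $w_1,\ldots,w_K$ with $\omega\le|w_t|\le4\omega$, define an admissible $\Gamma$ by

$$\Gamma_{0t}=\sigma w_t\ \text{ on edges }\{0,t\},\qquad\Gamma_{st}=\Gamma_{0s}\Gamma_{0t}/\sigma^2-w_sw_t\ \text{ on the other edges}.$$

The latter entry is zero if both $s$ and $t$ are adjacent to $0$, and is $-w_sw_t$ otherwise.

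Given $u$, a row of $D$ has $\sigma_{xx}=\sigma^2$. Write it in the form (1) with

$$\tau_t=(\Gamma_{0t}-\sigma w_t)u_t/\sigma^2.$$

Then $\delta_t=w_tu_t$, and $\tau_t=0$ on edges $\{0,t\}$. On the other edges, $\Sigma_{st\cdot x}=-\delta_s\delta_t^\top$, so the errors are uncorrelated by (3). The model therefore obeys $H$, and $\alpha=-\Delta=-w_y/\sigma$ does not depend on $u$.

If $1/2\le|u_t|\le2$ for all $t$, then the eigenvalues of $\Sigma$ lie in $[1,2]$ and $\omega/2\le|\gamma_t|\le10\omega$. The model then belongs to $\mathcal M_\kappa$ for every $\kappa\le10^{-4}/K$. This event has probability at least $0.9$ once $m$ exceeds a constant $m_0$.

If $m\le m_0$ or $m<n$, we instead fix the $u_t$ to be unit vectors. Equation 7 then gives $J_{st}\le n\lesssim\rho_L^{-2}$. In all cases,

$$J_{st}\lesssim\max(1,\rho_L^{-2}).\tag{13}$$

Along a smooth path $\Gamma(\theta)$ of admissible matrices, the total variation distance between the mixtures at its ends is at most

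$$\frac12\int\sum_{\{s,t\}}|\Gamma'_{st}(\theta)|\sqrt{J_{st}}\;d\theta.\tag{14}$$

Suppose that two mixtures are at distance at most $1/4$, and that their targets differ by $2r$. Then the minimax error is at least $r$. Otherwise, an estimator would define two disjoint events with probabilities at least $0.9\cdot0.75$ under the respective mixtures, forcing a distance of at least $0.35$.

**Changing the size of the bias.** Let $S$ be the component of $y$ in $H_{k-1}$, or in $H$ if $k=\infty$. It is bipartite and does not contain $0$. For $0\le\theta\le1/2$, put $w_t=2\omega e^{\theta}$ on the side containing $y$, $w_t=2\omega e^{-\theta}$ on the other side, and $w_t=2\omega$ outside $S$.

An entry of $\Gamma$ can change only on an edge that meets $S$ and has length at least $k$. If $k=\infty$, none changes. By (13) and (14), the mixtures at $0$ and at $\theta=c\min(1,\rho_k)$ are within distance $1/4$ for small $c$. Their values of $\alpha$, and of $|\Delta|$, differ by at least $\omega\theta$.

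**Changing the sign of the bias.** Now let $S$ be the component of $y$ in $H_{\ell-1}$, or in $H$ if $\ell=\infty$. Start with all $w_t=2\omega$, and reverse the signs on $S$. This changes $\alpha$ by $4\omega/\sigma$. It changes $\Gamma$ only on edges leaving $S$, which have length at least $\ell$. If $\ell=\infty$, there are no such edges and the mixtures coincide.

For $2\le\ell<\infty$, join the two matrices by a segment, which consists of admissible matrices. Take $n=\lfloor c_1m^{1-1/\ell}\rfloor$. Then $\rho_\ell^{-2}\le c_1^\ell$, while $n/m$ and $1/n$ tend to zero as $m$ grows. For a small $c_1$ and all $m$ above a constant $m_1$, Lemma 2 and (14) give a distance of at most $1/4$.

The resulting lower bound also holds for smaller $n$, because an estimator can discard observations. Finally, choose $c<\min(c_1,1/m_1)$, so that $1\le n\le cm^{1-1/\ell}$ forces $m>m_1$. For $\ell=1$, this range of $n$ is empty when $c<1$. We have proved the converse of Theorem 1.

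**Theorem 2** *For every $H$ and every $\kappa\le10^{-4}/K$, there is a constant $c>0$ such that the following hold on $\mathcal M_\kappa$.*

1. *For all $n$ and $m$, both $\mathrm{err}(\alpha)$ and $\mathrm{err}(|\Delta|)$ are at least $c\min(1,\rho_k)$.*
2. *If $\ell=\infty$ or $n\le cm^{1-1/\ell}$, then $\mathrm{err}(\alpha)\ge c$.*

Together, the theorems say that for finite $\ell$ and $\kappa\le10^{-4}/K$,

$$\mathrm{err}(\alpha)\ge c\ \text{ if }n\le cm^{1-1/\ell},\qquad c\rho_k\le\mathrm{err}(\alpha)\le C\rho_k\ \text{ if }n\ge Cm^{1-1/\ell}.$$

Excluding a set of parameters of measure zero, as the faithfulness assumption does, would not change this conclusion. The models used in the proof satisfy the inequalities defining $\mathcal M_\kappa$ strictly, and the law of the sample is continuous in the parameters in total variation.

**Example 2** *For a path from $0$ to $y$ through $j\ge1$ wide blocks, $k=\ell=j+1$. The required sample size thus has order $m^{j/(j+1)}$.*

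*Consider in particular $0-1-2-3-y$. Its edges have lengths $2,4,4,2$, and the threshold is $m^{3/4}$. Add one narrow block adjacent only to block 2. It lies on no cycle and on no path from $y$ to $0$. Nevertheless, the four lengths become $2,3,3,2$, and the threshold falls to $m^{2/3}$.*

*Alternatively, add two narrow blocks that form a triangle with $y$. Now $k=1$ and $\ell=4$. The minimax error stays above a constant up to sample sizes of order $m^{3/4}$, and then drops to order $n^{-1/2}$. The triangle supplies two accurate candidates $\beta_{yx}\pm|\Delta|$, and the long chain chooses between them.*

### 4.3 Descendants of Effect Variable

Chan and Kuroki (2010) also use descendants of $Y$. The corresponding block model is

$$Y=\alpha X+\epsilon_y,\qquad W_t=\tau_tY+\epsilon_t\quad(t\ne0,y).\tag{15}$$

As before, an edge $\{s,t\}$ with $s,t\ge1$ states that two errors are uncorrelated, and an edge $\{0,t\}$ states that $\tau_t=0$.

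For $\alpha\ne0$, the first equation can be rewritten as $X=\alpha^{-1}Y-\epsilon_y/\alpha$. This is model (1) with $X$ and $Y$ exchanged, with the same graph $H$, and with target $1/\alpha$. Let $\mathcal M'_\kappa$ consist of the Gaussian models (15) with $\kappa\le|\alpha|\le1/\kappa$ whose rewritten form belongs to $\mathcal M_\kappa$.

Inversion is a Lipschitz involution of the set $\{z:\kappa\le|z|\le1/\kappa\}$. Moving an estimate to the nearest point of this set at most doubles its error. Estimates of $\alpha$ and $1/\alpha$ can therefore be converted into each other with a constant loss.

This transfers the upper bound. The models used in Theorem 2 have $\omega/2\le|\tau_y|\le4\omega$, so they are rewritten forms of models in $\mathcal M'_\kappa$. The lower bound therefore transfers as well.

**Theorem 3** *For $\kappa\le10^{-4}/K$, the statements about $\alpha$ in Theorems 1 and 2 also hold on $\mathcal M'_\kappa$, with the same indices $k$ and $\ell$.*

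## 5 Discussion and Conclusion

For the block models considered here, two graphical indices determine what it costs to use descendants as instruments. The index $k$ governs the size of the regression bias, and $\ell$ governs its sign.

The order in which effects are identified can be a poor guide to estimation. In Example 1, identification first finds $\tau_2$ from $(X,W_1,W_2)$ and only then uses $Y$. Without $Y$, however, the edge $\{1,2\}$ has length four. Lemma 2, applied to a rescaling of $w_2$, shows that these variables cannot uniformly detect a constant-factor change in $|\gamma_2|$ when $n=o(m^{3/4})$. The optimal estimator succeeds at order $m^{2/3}$ because it uses $Y$ itself to choose the weights for block 2.

Theorem 1 applies beyond the diagrams of Section 2. In any linear Gaussian acyclic path diagram, Equation 1 holds with $\tau_t$ equal to the total effect of $X$. Then $\epsilon_t$ is the value of $W_t$ after the edges out of $X$ are removed, so d-separation in that diagram supplies edges of $H$. Under the bounds defining $\mathcal M_\kappa$, the theorem then estimates the total effect on $Y$.

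Theorem 2 is a worst-case statement for the situation in which only $H$ and the bounds of $\mathcal M_\kappa$ are assumed. It does not cover additional knowledge, such as sparsity or uncorrelated errors within a block. Our constants also depend on $H$ and on the lower bound for the confounding, including that of $Y$. Optimal rates remain open for blocks of different orders of size, for confounding that vanishes with $n$, and for instruments that require a conditioning set.
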